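# HOW FAR THE CONVEX SUBPROBLEMS OF PEROLD'S PROCEDURE CAN BE MERGED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perold's procedure eliminates the concave variables of a quadratic program, round by round, until only convex programs remain. With $m$ constraints and at most $h$ variables eliminated on each branch, it can leave on the order of $m^h$ such programs. We show that if one round suffices, they can be merged into $O(m^{\lfloor h/2\rfloor})$ convex programs, in any dimension. For fixed $h\ge2$ our bound is asymptotically exact, including its leading constant. For rational data with the convex and concave variables separated, it gives an exact algorithm with the same exponent. We then construct programs needing at most four rounds in which $\Omega(m^{h-5})$ of Perold's subproblems can be neither discarded nor merged whole, as long as this is done independently of the linear term.

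## 1. Introduction

We consider the program

$$\begin{aligned}&\text{minimize:}\quad f(x)=\tfrac12x^TDx+c^Tx\\&\text{subject to:}\quad Ax\le b\end{aligned}\tag{1}$$

with $n$ variables and $m$ constraints, where the symmetric matrix $D$ has $k\ge1$ negative eigenvalues.

In [9], Perold finds a global minimizer of (1), or a feasible halfline on which $f$ is unbounded below, by recursion. One round eliminates the $k$ concave variables with $k$ of the constraints, in all possible ways. Each reduced program is treated likewise until it is convex. If at most $h$ variables are eliminated on any branch, then for fixed $h$ the recursion has $O(m^h)$ leaves, however large $n$ is. The leaves do not depend on $c$.

We ask how many of these leaves must be solved separately. A union of leaves is rarely convex, but it may still be possible to treat it as one convex program. There are two answers.

**One round.** Suppose all reduced programs of the first round are convex, so that $h=k$. Then the leaves, of which there may be $\binom mk$, can be merged into

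$$\Phi(m,k)=\sum_{0\le j\le k/2}\binom mj+\sum_{0\le j<k/2}\binom mj$$

convex programs (Theorem 4.1). For rational data in the separated form (2) below, this gives a global analysis in $\Phi(m,k)$ times polynomial time (Theorem 4.2). For fixed $k\ge2$, no decomposition into convex programs that is valid for all $c$ improves this count in the worst case by more than a factor $1+O(1/m)$ (Theorem 5.1).

**Several rounds.** The exponent cannot be halved in general. For every $h\ge6$ there are programs, finished in at most four rounds, with $\Omega(m^{h-5})$ leaves no two of which can be merged (Theorem 5.2). On polytopes, $O(m^{h-1})$ merged programs always suffice (Corollary 4.6). In the worst case, therefore, merging whole leaves lowers Perold's exponent by at least one and at most five.

Some hypothesis beyond a bound on $k$ is needed for such an algorithm. Pardalos and Vavasis [8] showed that (1) is NP-hard for $k=1$, and Chen and Xia [1] showed this even on a simplex. For fixed $k$, Vavasis [12] gives an approximation algorithm whose time is polynomial in the reciprocal of the accuracy. When $n=k$, the exponent $\lfloor k/2\rfloor$ comes from McMullen's upper bound theorem [7], and Knauer, König and Werner [5] exclude time $m^{o(k)}$ under the Exponential Time Hypothesis.

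For large $n$, counting faces no longer helps, since all $\binom mk$ leaves of a single round can be distinct nonempty faces. We know of no earlier exact method for the one-round class with exponent $\lfloor k/2\rfloor$, and of no earlier lower bound on merging with exponent above $h/2$.

## 2. Notation

Put $q(x)=\frac12x^TDx$ and $P=\{x:Ax\le b\}$, and assume $P\neq\emptyset$. For a set $\gamma$ of row indices, $A_\gamma$ is the corresponding submatrix, and

$$F_\gamma=\{x\in P:A_\gamma x=b_\gamma\},\qquad E_\gamma=\{d:A_\gamma d=0\}.$$

The Euclidean norm is $|\cdot|$, and $\square$ ends a proof.

**The recursion.** We label a node of Perold's recursion by the set $\gamma$ of linearly independent constraints used for elimination so far. Its *length* is the size of $\gamma$. Let $N\subseteq E_\gamma$ be the span of the eigenvectors with negative eigenvalue of the reduced program. Then $N$ is a maximal subspace of $E_\gamma$ on which $q$ is negative definite. There are three cases.

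- If $N=\{0\}$, the node is a *leaf*. We also call $F_\gamma$ a leaf.
- If $Ad\le0$ for some nonzero $d\in N$, the branch stops with a direction of unboundedness. This cannot happen when $P$ is bounded.
- Otherwise a *round* takes place. The children are the sets $\gamma\cup\gamma'$, where $\gamma'$ has $\dim N$ elements and $A_{\gamma'}$ is nonsingular on $N$.

The *height* is the greatest length of a node.

**One-round programs.** After the first diagonalization the program has the separated form

$$x=(u,v),\quad v\in R^k,\qquad q(x)=q_+(u)-q_-(v),\qquad Ax=Gu+Bv,\tag{2}$$

with $q_+$ positive semidefinite and $q_-$ positive definite. We shall not need these forms to be diagonal. A *basis* is a set $\gamma$ of $k$ rows with $B_\gamma$ nonsingular. We call (2) a *one-round program* if

$$\{v:Bv\le0\}=\{0\},\qquad q_-(B_\gamma^{-1}G_\gamma u)\le q_+(u)\ \text{ for all }u\text{ and all bases }\gamma.\tag{3}$$

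This says that the first round takes place and produces only leaves. Any program satisfying the first condition satisfies the second after a large enough proximal term $\rho|u-u_0|^2$ is added.

**Convex subproblems.** A *convex subproblem* is a convex function $g:P\to R\cup\{+\infty\}$ with $g\ge q$. It stands for the program of minimizing $g(x)+c^Tx$ over $P$. Its *contact set* is $\{x\in P:g(x)=q(x)\}$, and it *absorbs* each leaf contained in that set. Perold's own subproblems equal $q$ on one leaf and $+\infty$ elsewhere. To *merge* leaves is to absorb them in one subproblem.

A family of convex subproblems is *complete* if, for every $c$ for which (1) has a minimizer, one of the functions $g(x)+c^Tx$ attains the optimal value of (1).

## 3. Preliminary Results

The first lemma describes what a single subproblem can absorb. The function in part (ii) is Fitzpatrick's [2], in the form for quadratic spaces studied by Simons [11].

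**3.1 Lemma:**

(i) If $z,z'$ lie in the contact set of a convex subproblem, then $q(z-z')\ge0$.

(ii) Let $\Sigma\subseteq P$ satisfy $q(z-z')\ge0$ for all $z,z'\in\Sigma$. Suppose that for each $x\in P$ some $z\in\Sigma$ has $q(x-z)\le0$. Then

$$g(x)=\sup_{z\in\Sigma}\,[\,q(x)-q(x-z)\,]$$

is a convex subproblem whose contact set contains $\Sigma$.

*Proof:* (i) At the midpoint $p$ of $z$ and $z'$,

$$q(p)\le g(p)\le\tfrac12q(z)+\tfrac12q(z')=q(p)+\tfrac14q(z-z').$$

(ii) Each bracket is affine in $x$, so $g$ is convex. The second hypothesis gives $g\ge q$ on $P$, and the first gives $g\le q$ on $\Sigma$. $\square$

**3.2 Lemma:** Let $P$ be bounded, and let $q$ be positive definite on $E_\gamma$. Then each $p\in F_\gamma$ is the unique global minimizer of (1) for some $c$. Consequently every complete family has a member whose contact set contains $p$.

*Proof:* By compactness of the unit sphere, there is $K>0$ with $q(d)+K|A_\gamma d|^2>0$ for all $d\ne0$. Let $s_i(x)=b_i-A_ix$, and choose $K'$ with $K'\ge Ks_i(x)$ for all $i\in\gamma$ and $x\in P$. Define $c$ by $Dp+c=-K'\sum_{i\in\gamma}A_i^T$. For $x\in P$ different from $p$,

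$$f(x)-f(p)=K'\sum_{i\in\gamma}s_i(x)+q(x-p)\ge K|A_\gamma(x-p)|^2+q(x-p)>0.$$

Since $g\ge q$, a subproblem can attain the optimal value only at $p$, and only if $g(p)=q(p)$. $\square$

Call a row vector $\tau\in R^k$ *generic* if $\tau B_\gamma^{-1}$ has no zero entry for any basis $\gamma$. Say that $\tau$ *selects* $\gamma$ if all entries of $\tau B_\gamma^{-1}$ are positive.

The next lemma uses the halving argument from Seidel's proof of the asymptotic upper bound theorem [10]. Katchalski and Meir [4] pierce all the triangles of a planar point set in a similar way.

**3.3 Lemma:** There is a set $T$ of at most $\Phi(m,k)$ generic vectors such that every basis is selected by a member of $T$. If $B$ is integral, the members can be listed in polynomial time each.

*Proof:* For a row vector $w$, let $T$ consist of

$$w+\sum_{i\in U}B_i\quad(\#U\le k/2),\qquad -w+\sum_{i\in U}B_i\quad(\#U<k/2),$$

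where $U$ ranges over sets of rows. Take $w$ so small that every entry of every $wB_\gamma^{-1}$ lies in $(-1,1)$. By avoiding finitely many hyperplanes we can also make all members of $T$ generic, including $w$ itself.

Given a basis $\gamma$, write $w=\sum_{i\in\gamma}\lambda_iB_i$, so that $0<|\lambda_i|<1$. If at most $k/2$ of the $\lambda_i$ are negative, the vector of the first kind with $U=\{i:\lambda_i<0\}$ selects $\gamma$. Otherwise the vector of the second kind with $U=\{i:\lambda_i>0\}$ does.

For integral $B$, let $\Delta\ge1$ be an integer of polynomial length that bounds the absolute values of its minors. Take $w=(\eta,\eta^2,\ldots,\eta^k)$ with $\eta=1/(2\Delta+1)$. Each column $a$ of the adjugate of $B_\gamma$ is a nonzero integer vector with entries bounded by $\Delta$, so $0<|wa|<1$. For $\tau\in T$, the number $\tau a$ differs from $\pm wa$ by an integer and is therefore nonzero. Both requirements on $w$ follow. $\square$

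The following lemma is the reason leaves can be merged.

**3.4 Lemma:** Assume (3), and let $\tau$ be generic. Let $\Sigma_\tau$ be the union of the leaves $F_\gamma$ whose bases are selected by $\tau$. For each $(u,v)\in P$, the linear program

$$\text{maximize }\tau v'\quad\text{subject to}\quad Bv'\le b-Gu\tag{4}$$

has a unique solution $\sigma(u)$. The set $\Sigma_\tau$ is the graph of $\sigma$, and it satisfies both hypotheses of Lemma 3.1(ii).

*Proof:* The feasible set of (4) is nonempty, and bounded by (3). So (4) has a primal and dual feasible basis. Its multipliers $\tau B_\gamma^{-1}$ are nonnegative, hence positive by genericity.

Conversely, let $\tau$ select $\gamma$. Whenever the point

$$v_\gamma(u)=B_\gamma^{-1}(b_\gamma-G_\gamma u)$$

is feasible in (4), it is the unique solution, by complementary slackness. Thus $\sigma$ is well defined and has graph $\Sigma_\tau$. Its domain is convex and is covered by finitely many closed polyhedra, on each of which $\sigma$ equals some $v_\gamma$.

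Take $u,u'$ in the domain. Divide the segment between them at points $u^j=u+\theta_j(u'-u)$, with $0=\theta_0<\cdots<\theta_r=1$, so that each piece lies in one of these polyhedra. By (3),

$$\sqrt{q_-\big(\sigma(u^j)-\sigma(u^{j-1})\big)}\le(\theta_j-\theta_{j-1})\sqrt{q_+(u'-u)}.$$

Since $\sqrt{q_-}$ is a norm, summing gives $q_-(\sigma(u')-\sigma(u))\le q_+(u'-u)$. This is the first hypothesis.

For the second, given $x=(u,v)\in P$, take $z=(u,\sigma(u))$. Then $q(x-z)=-q_-(v-\sigma(u))\le0$. $\square$

We also use three published results.

**3.5 Fact** (see [7]): For $m>k\ge2$, the polar of a cyclic polytope is a polytope in $R^k$ with $m$ facets and

$$\mu(m,k)=\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}$$

vertices.

**3.6 Fact** [6]: A feasible convex quadratic program with rational data can be solved exactly in polynomial time. In the unbounded case, linear programming gives a rational feasible halfline on which the objective decreases linearly.

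**3.7 Fact** [3, Theorem 3.2.1]: Let $Z$ be a closed convex subset of a given ball, and let $\nu>0$ be rational. Suppose each query $p$ of the central-cut ellipsoid method is answered by a nonzero rational vector $a$ with $a^Tx\le a^Tp$ on $Z$. Then the method produces an ellipsoid of volume at most $\nu$ containing $Z$. Its time is polynomial in the dimension and in the encoding lengths of the ball, of $\nu$ and of the answers.

## 4. The Merged Procedure

**4.1 Theorem:** Every one-round program has a complete family of at most $\Phi(m,k)$ convex subproblems such that each leaf is absorbed by one of them. For each $c$, the program has at most $\Phi(m,k)$ strict local minimizers.

*Proof:* Take $T$ from Lemma 3.3. By Lemmas 3.4 and 3.1(ii), each $\Sigma_\tau$ with $\tau\in T$ lies in the contact set of one convex subproblem. Every leaf lies in some $\Sigma_\tau$.

For fixed $u$, the function $f(u,\cdot)$ is strictly concave on the polytope $\{v:Bv\le b-Gu\}$. Its local minimizers are therefore vertices. Hence every local minimizer of (1) lies in a leaf, and the family is complete.

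Finally, $f$ is convex on the segment joining any two points of $\Sigma_\tau$. They cannot both be strict local minimizers. $\square$

The merged subproblems are defined by suprema that may be hard to evaluate. The procedure below never evaluates them.

**4.2 Theorem:** Let a program be given in the form (2), with rational data of encoding length $L$, and suppose that it satisfies (3). Then a global minimizer, or a feasible halfline on which $f$ is unbounded below, can be found in time $\Phi(m,k)\,L^{O(1)}$. The exponent of $L$ is an absolute constant.

The proof occupies 4.3–4.5.

**4.3: Preparation.** Scale the constraints so that $B$ is integral. By concavity in $v$, the infimum of (1) is the least of the infima over the leaves.

The leaf programs are convex and have size polynomial in $L$. By Fact 3.6, we can therefore fix positive integers $K$ and then $M$, both of polynomial length, with the following properties for every nonempty leaf.

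(a) If $f$ is bounded below on the leaf, its minimum there is a fraction with numerator and denominator at most $K$ in absolute value. This minimum is attained in $[-M,M]^n$.

(b) Otherwise the leaf has a point in $[-M,M]^n$ with $f\le-K-1$.

Put $P'=P\cap[-M,M]^n$ and $\varepsilon=1/(2K^2)$.

**4.4: One search for each $\tau\in T$.** Compute the affine hull of $P'$, and run the ellipsoid method in rational coordinates on it. If $P'$ is a single point, just record that point. Answer a query $p=(u,v)$ as follows.

- If $p\notin P'$, return a violated constraint.
- If $p\in P'$, record $p$. Solve (4) to obtain $z=(u,\sigma(u))$, and form the affine function $\ell(x)=f(x)-q(x-z)$. Return the cut $\ell(x)\le\ell(p)$, or stop if $\ell$ is constant on the affine hull.

Suppose $\Sigma_\tau\cap P'$ is nonempty, and let $z^*$ minimize $f$ on this compact set. We claim that within a polynomial number of steps, fixed in advance, some recorded point satisfies

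$$f(p)\le f(z^*)+\varepsilon.\tag{5}$$

By Lemma 3.4, each function $\ell$ satisfies

$$\ell(p)\ge f(p),\qquad \ell(z^*)\le f(z^*).$$

Its gradient is $Dz+c$. This has norm at most $2^{L^{O(1)}}$, uniformly over all queries, because $z=(u,v_\gamma(u))$ for some basis $\gamma$ and the entries of $u$ are bounded by $M$. Hence there is $\theta=2^{-L^{O(1)}}$ such that every such $\ell$ is at most $f(z^*)+\varepsilon$ on

$$Z=z^*+\theta(P'-z^*)\subseteq P'.$$

The polytope $P'$ contains a simplex of its own dimension whose vertices have polynomial length. So the volume of $Z$ in the affine hull exceeds a number $\nu=2^{-L^{O(1)}}$ that can be fixed in advance.

Run the method with this $\nu$. If no recorded point satisfies (5), then $\ell<\ell(p)$ on $Z$ at each recorded point. Thus $\ell$ is nonconstant and every cut is valid for $Z$. Fact 3.7 then places $Z$ in an ellipsoid of smaller volume than $Z$, which is impossible. This proves the claim.

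**4.5: The exact answer.** Let $p=(u,v)$ be the best point recorded in all the searches. Minimize the linearization of $f(u,\cdot)$ at $v$ over $\{v':Bv'\le b-Gu\}$, and let $\gamma$ be an optimal basis. By concavity, $f(u,v_\gamma(u))\le f(p)$. Solve the convex program on the leaf $F_\gamma$ exactly.

If (1) is bounded below, then (a) and (5) show that the value obtained is within $\varepsilon$ of the optimum. Both numbers are minima over leaves, and distinct such minima differ by at least $1/K^2$. So we have a global minimizer.

If (1) is unbounded below, then (b) and (5) give $f(p)<-K$. By (a), $f$ is unbounded below on $F_\gamma$, and Fact 3.6 supplies the halfline. $\square$

Theorem 4.1 can also be applied to the last round of a longer recursion.

**4.6 Corollary:** Fix $h\ge1$. If $P$ is bounded and the height is at most $h$, then $O(m^{h-1})$ convex subproblems suffice to absorb all the leaves.

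*Proof:* There are $O(m^j)$ nodes of length $j$, so the leaves of length less than $h$ can be kept as they are.

Suppose a leaf of length $h$ has a parent of length $h-r$, where $r\ge1$. All children of that parent have length $h$, and so are leaves. The parent's program, if feasible, is thus a one-round program. By Theorem 4.1 its leaves need $O(m^{\lfloor r/2\rfloor})$ subproblems, which we extend by $+\infty$ to $P$. The total for each $r$ is $O(m^{h-r+\lfloor r/2\rfloor})=O(m^{h-1})$. $\square$

## 5. The Lower Bounds

Cyclic polytopes show that the count in Theorem 4.1 is asymptotically exact, even for subproblems unrelated to the leaves.

**5.1 Theorem:** For $m>k\ge2$ there is a one-round program for which every complete family has at least $\mu(m,k)$ members. For fixed $k$,

$$\Phi(m,k)=(1+O(1/m))\,\mu(m,k).$$

*Proof:* Take $q(v)=-|v|^2$ on the polytope of Fact 3.5, with no variables $u$. By Lemma 3.2, each vertex lies in a contact set. By Lemma 3.1(i), no contact set contains two vertices.

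Both $\Phi$ and $\mu$ are polynomials in $m$. Their common leading term is $m^j/j!$ when $k=2j$, and $2m^j/j!$ when $k=2j+1$. $\square$

We now show that allowing three more eliminated variables nearly doubles the exponent for merging whole leaves.

**5.2 Theorem:** Let $k\ge3$, $t\ge1$ and $m=k(4t+3)$. There are a polytope in $R^{3k}$ with $m$ constraints and a form $q$ with $k$ negative eigenvalues, both with real data, for which Perold's recursion takes at most four rounds and has height at most $k+3$. The recursion has at least $(m/4k)^{k-2}$ nonempty leaves such that

(i) each point of each of them is the unique global minimizer for some $c$;

(ii) no convex subproblem absorbs two of them.

With $h=k+3$ fixed, absorbing all leaves thus takes $\Omega(m^{h-5})$ subproblems.

The proof occupies 5.3–5.6. The chosen leaves will be indexed by the integer solutions of two linear equations. Splicing two different solutions violates the equations, and this produces negative curvature between the two leaves.

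**5.3: The program.** There are $k$ blocks of variables $(u_j,v_j)\in R^2\times R$. Take the $4t+2$ distinct unit vectors

$$e_i=\left(\frac{i}{2t},\ \sqrt{1-\frac{i^2}{4t^2}}\right)^T\quad(i=-2t,\ldots,2t),\qquad e_*=(0,-1)^T.$$

Block $j$ has a *side* constraint $e^Tu_j\le v_j$ for each of these vectors $e$, and a *cap* $v_j\le1$. The vectors include $(\pm1,0)^T$ and $(0,\pm1)^T$, so $P$ is bounded. It is a product of $k$ pyramids.

Let $\Lambda\subset R^k$ be the plane of arithmetic progressions $v_j=\alpha+\beta j$. A nonzero member of $\Lambda$ has at most one zero entry. Let $s(x)$ be the sum of the first coordinates of $u_1,\ldots,u_k$. Define

$$q_0(x)=\sum_{j=1}^k\big(|u_j|^2-v_j^2\big)+\tfrac12\operatorname{dist}(v,\Lambda)^2,\qquad q=q_0-\varepsilon s^2+\delta|v|^2,$$

where $0<\varepsilon<1/k$ and $0<\delta<1/2$ are chosen below.

No term of $q$ couples $u$ with $v$. The part in $u$ is positive definite, because $s^2\le k|u|^2$. The part in $v$ is at most $(\delta-\frac12)|v|^2$. So the eigenvectors with negative eigenvalue span exactly the space of the variables $v$. The first round therefore chooses one constraint from each block, in all possible ways.

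**5.4: The chosen leaves.** Let $I$ be the set of integer vectors $i=(i_1,\ldots,i_k)$ with

$$|i_j|\le2t,\qquad\sum_ji_j=0,\qquad\sum_jj\,i_j=0.$$

Thus $I$ is orthogonal to $\Lambda$.

To count its members, choose $z_1,\ldots,z_{k-2}\in\{0,\ldots,t\}$ freely, set all other $z_j$ to zero, and put $i_j=z_j-2z_{j-1}+z_{j-2}$. This gives distinct members of $I$. Hence

$$\#I\ge(t+1)^{k-2}\ge(m/4k)^{k-2}.$$

For $i\in I$, let $\gamma(i)$ consist of the side $e_{i_j}$ in each block $j$. It is a child of the root.

**5.5: Convexity and height.** Let $\gamma$ be any independent set of constraints that meets every block. Call a block *open* if $\gamma$ contains exactly one of its constraints and that constraint is a side. Call it *closed* otherwise.

Consider the term $|u_j|^2-v_j^2$ on $E_\gamma$. If $\gamma$ contains the side $e$ of block $j$, then $v_j=e^Tu_j$. The term is then nonnegative, and vanishes only when $u_j=v_je$. If $\gamma$ contains the cap, then $v_j=0$ and the term is $|u_j|^2$. A closed block has either the cap or two different sides in $\gamma$, so its term vanishes only at $(u_j,v_j)=0$.

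It follows that $q_0$ is positive semidefinite on $E_\gamma$, and that every vector in its kernel there satisfies

$$v\in\Lambda,\qquad u_j=v_je\ \text{ in an open block with side }e,\qquad (u_j,v_j)=0\ \text{ in a closed block}.$$

The linear form $s$ vanishes on this kernel in each of two cases.

(a) At least two blocks are closed. Then $v$ has two zero entries, so the kernel is $\{0\}$.

(b) $\gamma=\gamma(i)$ with $i\in I$. Then $s=\frac1{2t}\sum_ji_jv_j=0$ on the kernel.

If a linear form vanishes on the kernel of a positive semidefinite form, its square is bounded by a multiple of that form. There are finitely many $\gamma$, so we can fix $\varepsilon\in(0,1/k)$ with

$$q_0-\varepsilon s^2\ge0\ \text{ on }E_\gamma\quad\text{in all cases (a) and (b).}$$

Now set $\delta=\varepsilon/(8t^2k^3)$.

In these cases $q\ge\delta|v|^2$ on $E_\gamma$. Also $q>0$ when $v=0$ and $u\ne0$. So $q$ is positive definite on $E_\gamma$. In particular each $\gamma(i)$ is a leaf, and Lemma 3.2 proves (i). These leaves are nonempty, since they contain the origin.

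Every node other than the root meets every block. At such a node, $q$ is a positive semidefinite form minus the single square $\varepsilon s^2$, so it has at most one negative eigenvalue. Each round after the first therefore adds one constraint.

By (a), such a node can be nonconvex only if at most one block is closed. A block contains at most three independent constraints, so the node has length at most $(k-1)+3=k+2$. Hence the height is at most $k+3$, and there are at most four rounds.

**5.6: No two chosen leaves can be merged.** Let $i\ne i'$ belong to $I$, and let $l$ be the last index at which they differ. Put

$$y_j=\frac{j-l+1}{k}.$$

Then $y\in\Lambda$, $|y_j|\le1$, and $y_j>0$ exactly when $j\ge l$. Define $p=(u,v)$ and $p'=(u',v')$ by

$$v_j=\max(-y_j,0),\quad u_j=v_je_{i_j},\qquad v_j'=\max(y_j,0),\quad u_j'=v_j'e_{i_j'}.$$

Inner products of unit vectors are at most one, so $p\in F_{\gamma(i)}$ and $p'\in F_{\gamma(i')}$.

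Block $j$ of $d=p'-p$ is $y_j(e_{i_j},1)$ for $j<l$, and $y_j(e_{i_j'},1)$ for $j\ge l$. Thus $q_0(d)=0$. Since $i$ is orthogonal to $y$ and agrees with $i'$ beyond $l$,

$$s(d)=\frac1{2t}\Big(\sum_jy_ji_j+\sum_{j\ge l}y_j(i_j'-i_j)\Big)=\frac{i_l'-i_l}{2tk}.$$

Therefore

$$q(d)\le-\frac{\varepsilon}{4t^2k^2}+\delta k=-\frac{\varepsilon}{8t^2k^2}<0.$$

By Lemma 3.1(i), no contact set contains both $p$ and $p'$. This proves (ii), and with it Theorem 5.2. $\square$

**5.7: Scope.** The polytope in 5.3 has only $O(m^k)$ faces for fixed $k$. On this example, merging saves at most a factor $O(m^2)$ over listing every face.

Both lower bounds are unconditional, and both count subproblems rather than running time. Theorem 5.1 applies to every complete family. Theorem 5.2 applies to families that absorb whole leaves, as Perold's family and those of Section 4 do. It gives no bound for methods that divide a leaf among several subproblems or use $c$ to discard leaves.

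We have not determined the exact worst-case exponent between $h-5$ and $h-1$, nor whether two or three rounds already prevent the halving.

## References

[1] Y. Chen and Y. Xia, "Standard Quadratic Programming Is NP-Hard with One Negative Direction", arXiv:2612.16731 (2026).

[2] S. Fitzpatrick, "Representing Monotone Operators by Convex Functions", Proceedings of the Centre for Mathematical Analysis, Australian National University 20 (1988), 59–65.

[3] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization (Springer-Verlag 1988).

[4] M. Katchalski and A. Meir, "On Empty Triangles Determined by Points in the Plane", Acta Mathematica Hungarica 51 (1988), 323–328.

[5] C. Knauer, S. König and D. Werner, "Fixed Parameter Complexity and Approximability of Norm Maximization", Discrete and Computational Geometry 53 (2015); arXiv:1307.6414.

[6] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "The Polynomial Solvability of Convex Quadratic Programming", USSR Computational Mathematics and Mathematical Physics 20(5) (1980), 223–228.

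[7] P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope", Mathematika 17 (1970), 179–184.

[8] P.M. Pardalos and S.A. Vavasis, "Quadratic Programming with One Negative Eigenvalue Is NP-Hard", Journal of Global Optimization 1 (1991), 15–22.

[9] A.F. Perold, "An Alternative Method for a Global Analysis of Quadratic Programs in a Finite Number of Steps", Systems Optimization Laboratory, Stanford University, Technical Report SOL 77-30, November 1977.

[10] R. Seidel, "The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version", Computational Geometry 5 (1995), 115–116.

[11] S. Simons, "Positive Sets and Monotone Sets", Journal of Convex Analysis 14 (2007), 297–317.

[12] S.A. Vavasis, "Approximation Algorithms for Indefinite Quadratic Programming", Mathematical Programming 57 (1992), 279–311.
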